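\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zs}{\zeta_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Mean}{\mathsf{Mean}}
\newcommand{\Draw}{\mathsf{Draw}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\env}{env}

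\title{The Depth-Width Transition in Parallel Log-Concave Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many queries per round does a sampler need when its number of rounds is
prescribed? We answer this for smooth strongly log-concave targets on $\R^d$
with fixed condition number $\kappa>1$. Let
$\zs=1/(2\log\frac{\sqrt\kappa}{\sqrt\kappa-1})$ and allow
$\lceil c\log d\rceil$ rounds. For $c<\zs$, the optimal width is
$\exp(d^{1-c/\zs+o(1)})$. For every $c>\zs$, width
$\exp((\log d)^{1/2+o(1)})$ suffices. When $\kappa\ge2$, the exponent $1/2$ is
known to be optimal even with unlimited rounds. The width therefore falls at a
single threshold from stretched-exponential to subpolynomial, and one sampler
attains both the optimal leading constant in the depth and the optimal exponent
in the number of queries. This sharpens the lower bound of Dogariu and answers
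his questions on the threshold, the tradeoff below it, and the width above it.
\end{abstract}

\tableofcontents

\section{Introduction}

A parallel sampler spends two resources: rounds of interaction with the target,
and queries within each round. For smooth strongly log-concave targets, there
has been recent progress on each. At polynomial width the number of rounds is
of order $\log d$ \cite{ZS25,Dog26}. With unlimited rounds the number of
queries is $\exp((\log d)^{1/2+o(1)})$ \cite{Ope26,ZW26}. Must a sampler give
up one resource to save the other?

We show that, to leading order, it need not. Any coefficient of $\log d$
above the threshold for polynomial width can be achieved with
$\exp((\log d)^{1/2+o(1)})$ queries in total. We also locate the threshold and
determine the width below it.

\paragraph{Problem setting.}
The target is $\pi_V\propto e^{-V}$. Its mode and curvature bounds are known,
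so we may normalize as follows.

\begin{assumption}\label{ass:main}
$V(x)=\frac12|x|^2+f(x)$, where $f:\R^d\to\R$ is convex, $\nabla f$ is
$(\kappa-1)$-Lipschitz, $f(0)=0$ and $\nabla f(0)=0$.
\end{assumption}

\paragraph{Parallel oracle model.}
A round consists of simultaneous evaluations of $(V,\nabla V)$ at points chosen
from earlier answers and private randomness. The \emph{depth} counts rounds,
and the \emph{width} is the size of the largest batch. Accuracy is measured in
total variation (TV), in the worst case over Assumption~\ref{ass:main}.

\paragraph{A sharp depth-width transition.}
Our starting point is the following result.

\begin{theorem}[{\cite[Theorem 1.4]{Dog26}}]\label{thm:old}
For each $\kappa>1$ there is $\zeta(\kappa)>0$ such that, for fixed
$0<c<\zeta(\kappa)$, constant TV error at depth $\lceil c\log d\rceil$ requires
width $\exp(\Omega_\kappa(d^{1-c/\zeta(\kappa)}))$.
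\end{theorem}

The constant obtained there is below $1/60$ for every $\kappa$. That paper asks
for the true threshold, whether a stretched-exponential width can be attained
below it, and whether width $d^{o(1)}$ is possible at logarithmic depth. Define
\begin{equation}
 \rho:=1-\frac1{\sqrt\kappa},\qquad
 \zs=\zs(\kappa):=\frac1{2\log(1/\rho)} .
\end{equation}
Then $\zs\sim\sqrt\kappa/2$ as $\kappa\to\infty$, and
$d\rho^{2T}\asymp_\kappa d^{1-c/\zs}$ for $T=\lceil c\log d\rceil$.

\begin{theorem}\label{thm:main}
Fix $\kappa>1$ and $c>0$, and let $T:=\lceil c\log d\rceil$. Under
Assumption~\ref{ass:main}, the following hold as $d\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $c>\zs$, there is a sampler with depth $T$, width
$\exp(\cO_{\kappa,c}(\sqrt{\log d}\,\log\log d))$, and TV error at most
$d^{-(c/\zs-1)/2+o(1)}$.
\item If $c\le\zs$, there is a sampler with depth $T$, width
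$\exp(d^{1-c/\zs+o(1)})$, and TV error $o(1)$.
\item If $c<\zs$, every sampler with depth $T$ and at most
$\exp(a_\kappa d^{1-c/\zs})$ expected queries has worst-case TV error $1-o(1)$.
Here $a_\kappa>0$ depends only on $\kappa$. This remains true for $C^\infty$
potentials and queries that return all derivatives.
\end{enumerate}
\end{theorem}

Part (iii) is Theorem~\ref{thm:old} with the best possible constant. Part (i) is
the main contribution. To see how far it can be improved, recall that Zou and
Wang \cite[Theorem 1]{ZW26} show that, for $\kappa=2$ and TV error $1/10$, every
first-order sampler needs $\exp(\Omega(\sqrt{\log d/\log\log d}))$ queries,
whatever its depth. Dividing this bound by $T$ and combining it with
Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor:phase}
Let $W$ be the least width of a first-order sampler with depth
$\lceil c\log d\rceil$ and TV error $1/10$. For fixed $\kappa\ge2$ and $c>0$,
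\begin{equation}
 \log W=\begin{cases}
 d^{\,1-c/\zs+o(1)}, & c<\zs,\\
 (\log d)^{1/2+o(1)}, & c>\zs.
 \end{cases}
\end{equation}
For $1<\kappa<2$, the first line and the upper bound in the second line hold.
\end{corollary}

In particular, there is no interval of $c$ on which the optimal width is a
positive power of $d$. Gaussian targets behave differently: their width
exponent decreases continuously from one to zero \cite{Dog26}.

\paragraph{Open questions.}
At $c=\zs$ we only show that width $\exp(d^{o(1)})$ suffices, and we do not
describe the critical window. Below the threshold, our bounds on $\log W$
differ by a factor $d^{o(1)}$. All our results are for fixed $\kappa$, and they
take effect only in very large dimension.

\subsection{Related work}\label{sec:related}

\paragraph{Parallel sampling.}
Picard iteration parallelizes the simulation of Langevin dynamics
\cite{SL19,ACV24}. Zhou and Sugiyama \cite{ZS25} obtain depth
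$\cO_\kappa(\log d)$ at near-linear width, with a coefficient of order
$\kappa\log\kappa$. We also solve for a whole trajectory at once. Our chain is
a preconditioned proximal sampler \cite{LST21,CCSW22}, designed so that the
triple momentum method \cite{VFL18} can replace Picard iteration.

\paragraph{Total query complexity.}
OpenAI \cite{Ope26} gave the first $d^{o(1)}$-query sampler, which
\cite{GYH26} extended beyond log-concavity. Zhou and Suzuki \cite{ZS26} proved a
superpolylogarithmic lower bound. Zou and Wang \cite{ZW26} proved the lower
bound quoted above and the upper bound
$\exp(\cO(\sqrt{\log d\log\log d}))$. Their query count is slightly smaller
than ours, but their sampler runs a chain of superpolylogarithmic length
sequentially.

Appendix~\ref{app:local} adapts these constructions. The split-norm estimates,
the stationary centering flow and its discretization, and the absorption of
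Gaussian noise in nested means are ideas of \cite{Ope26}. Growing approximation
orders, repeated independent estimation of centers, and the adaptive choice of
smoothing scales follow \cite{ZW26}. We give a full proof because we need two
further structural properties, stated in Proposition~\ref{prop:local}.

\paragraph{Zero-chain lower bounds.}
Drori and Taylor \cite{DT22} proved that $\rho$ is the optimal rate for
deterministic sequential minimization. Our affine pieces are theirs, with a
margin added. Random hidden directions, smoothing, and a wall against distant
queries come from parallel optimization \cite{Nem94,DG20,BJL19}. As in
\cite{Dog26}, we control the target by comparison with a product measure.

\subsection{Statement of AI usage}
This paper was written by an AI system. Its proofs have not been refereed.

\section{Proof ideas and intuition}

\paragraph{The threshold.}
Knowing the mode does not locate the bulk of the target, whose center may be at
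distance of order $\sqrt d$. Finding this center is an optimization problem, and
after $T$ rounds a distance $\rho^T\sqrt d$ remains. A batch of $Q$ queries
gains about $\sqrt{\log Q}$ in a hidden direction by guessing. Equating the two
gives $\log Q\asymp d\rho^{2T}$.

\paragraph{Many time scales.}
Once the noise is fixed, a Langevin trajectory solves an equation
$y=b-A\nabla f(y)$ with $A$ lower triangular. If $A$ were symmetric with
$0\prec A\preceq I$, this would be the optimality condition of a convex problem
with condition number $\kappa$, solvable at rate $\rho$. The variational formula
of \cite{BD98} has this symmetry, but involves nested conditional expectations.

We instead write the sample as a sum of $n$ components whose relaxation rates
form a geometric progression. Such superpositions are familiar from models of
$1/f$ noise \cite{vdZ50}. At any frequency, only a bounded number of components
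respond with an appreciable lag. As a result $A$, although triangular, is within
$\cO(1/n)$ of a positive symmetric contraction.

\paragraph{Few queries.}
Subpolynomial width requires a step size $d^{-o(1)}$, which is too large for an
Euler step. We use a high-order step whose drift is a \emph{nonnegative}
combination of gradients at shifted points, with shifts that depend only weakly
on the state. Freezing the shifts restores convexity, so the high-order step
does not slow the momentum method.

\paragraph{Below the threshold.}
An unfinished solution is an exact trajectory for slightly altered noise. Since
$A$ is triangular, the likelihood ratio of the altered noise is explicit. Its
logarithm is about $d\rho^{2T}$, and parallel rejection sampling corrects for it.

\section{Setting}

\subsection{Notation}
We write $|\cdot|$ for Euclidean and Frobenius norms, and
$\|X\|:=(\E|X|^2)^{1/2}$. We abbreviate $\cN(x,tI)$ to $\cN(x,t)$ and identify
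random vectors with their laws inside $W_2$ and $\TV$. The letter $Z$, with any
decoration, denotes a fresh standard Gaussian vector.

We use three standard facts \cite{Che}. If $\mu\propto e^{-U}$ on $\R^m$, where
$U$ is $t^{-1}$-strongly convex with minimizer $x_\star$, then
\begin{equation}\label{eq:standard}
 \operatorname{Var}_\mu\phi\le t\,\E_\mu|\nabla\phi|^2,\quad
 \E_\mu|X-x_\star|^2\le tm,\quad
 W_2(\mu',\mu)\le t\,\Big\|\nabla\log\frac{d\mu'}{d\mu}\Big\|_{L^2(\mu')}.
\end{equation}
Translating $\pi_V$ by $v$ costs at most $\kappa|v|^2/2$ in relative entropy.
Pinsker's inequality, applied to translates of a Gaussian and of $\pi_V$, gives
\begin{equation}\label{eq:smooth}
 \TV(X+\tau Z,X'+\tau Z)\le\frac{W_2(X,X')}\tau,\quad
 \TV(X+\tau Z,\pi_V)\le\frac{W_2(X,\pi_V)}\tau+\tau\sqrt{\kappa d}.
\end{equation}

Let $\cF_\lambda$ be the class of convex functions with $\lambda$-Lipschitz
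gradient. For $F\in\cF_\lambda$ put
\begin{equation}
 \nu^F_{t,x}(dy)\propto e^{-F(y)-|y-x|^2/(2t)}dy,\quad
 g_t(x):=\int\nabla F\,d\nu^F_{t,x},\quad
 \Lambda(x):=\sqrt d+|\nabla F(x)|.
\end{equation}
By \eqref{eq:standard}, the map $x\mapsto\nu^F_{t,x}$ is $1$-Lipschitz in $W_2$.
The mode $x^+$ of $\nu^F_{t,x}$ satisfies $x^+=x-t\nabla F(x^+)$, and
monotonicity of $\nabla F$ gives $|\nabla F(x^+)|\le|\nabla F(x)|$. Hence, for
$t,\lambda\le1$ and $Y\sim\nu^F_{t,x}$,
\begin{equation}\label{eq:localmoments}
 \|Y-x\|\le\sqrt t\,\Lambda(x),\quad
 |g_t(x)|\le\|\nabla F(Y)\|\le\Lambda(x),\quad
 |g_t(x)-\nabla F(x)|\le\lambda\sqrt t\,\Lambda(x).
\end{equation}

\subsection{Query model}
We use the model of \cite[Definition 3.1]{Dog26}. The batches and the output are
measurable functions of a random seed and the preceding answers. Depth bounds
hold almost surely. Our samplers use only gradients, and their batch sizes are
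deterministic. In the lower bound, batch sizes may be random, and a query at $x$
returns every derivative of $V$ at $x$.

\section{Lower bound for $c<\zs$}

\subsection{Hard instances via zero-chains}
Put $s:=\sqrt\kappa$, $L:=\kappa-1$, $r:=T+1$ and
$\tau:=\eps_0\rho^T\sqrt d$, where $\eps_0=\eps_0(\kappa)>0$ is small. Since
$c<\zs$, the margin $\tau$ grows like a positive power of $d$. Starting from
$\delta_{r+1}=b_{r+1}=0$, define
\begin{equation}\label{eq:delta}
 \delta_j:=\frac{\delta_{j+1}+4\tau}\rho,\qquad
 b_j:=b_{j+1}+\frac\kappa L\big((s-1)\delta_j^2-s\delta_{j+1}^2\big).
\end{equation}
Write $x=(y,w)\in\R^{\lceil d/2\rceil}\times\R^{\lfloor d/2\rfloor}$. Let
$U=(u_1,\dots,u_r)$ be orthonormal in the first factor, and put $u_{r+1}:=0$.
For $1\le j\le r+1$ set
\begin{gather*}
 p_j:=\sum_{t<j}\delta_tu_t+s\delta_ju_j,\qquad
 \ell_j(y):=\ip{p_j}y+b_j,\qquad
 \psi(w):=\tfrac12|w|^2-a_0d,\\
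 h_j(y,w):=\max\Big\{0,\ \psi(w)+\max\{|y|^2-5d,\ \ell_1(y),\dots,\ell_j(y)\}\Big\},
\end{gather*}
where $a_0:=(L/\kappa)^2/40$. The piece $0$ fixes the mode, the term $\psi$
makes this piece inactive at typical points, and $|y|^2-5d$ is the wall.

Let $\env h(x):=\min_z\{h(z)+\frac L2|x-z|^2\}$ be the Moreau envelope, and let
$\varphi$ be a smooth even probability density supported in the unit ball.
The potentials are
\begin{equation}
 V_{U,j}:=\tfrac12|\cdot|^2+(\env h_j)*\varphi,\qquad V_U:=V_{U,r+1}.
\end{equation}
Note that $V_{U,j}$ depends only on $u_1,\dots,u_j$. Put $K_0:=5(L+2)/L$. The
next lemma is proved in Appendix~\ref{app:lower}.

\begin{lemma}[Properties of $V_U$]\label{lem:hard}
For small $\eps_0$ and large $d$, the following hold uniformly in $U$.
\begin{enumerate}[label=(\roman*)]
\item $V_U$ is $C^\infty$ and satisfies Assumption~\ref{ass:main}.
\item Let $j\le r$. If $|y|\ge K_0\sqrt d$, or if $|\ip y{u_t}|\le\tau$ for all
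$t\ge j$, then $V_U=V_{U,j}$ near $(y,w)$.
\item The set $S_U:=\{|y|\le\sqrt d,\ \ip y{u_r}<-\tau\}$ has
$\pi_{V_U}(S_U)=1-o(1)$.
\end{enumerate}
\end{lemma}

\subsection{Derivation of lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $Q:=\exp(\tau^2/(18K_0^2))$, which is at least
$\exp(a_\kappa d^{1-c/\zs})$ for a suitable $a_\kappa$. Suppose the sampler
makes at most $Q$ queries in expectation. Stop it before it exceeds $Q^2$
queries or $T$ rounds. On each instance this changes its output with probability
at most $1/Q$.

Draw $U$ uniformly. Consider the hybrid run in which round $j$ is answered using
$V_{U,j}$, and regard the output as a query in round $r$. The queries of round
$j$ are determined by the seed and $u_1,\dots,u_{j-1}$. Given these, each $u_t$
with $j\le t\le r$ is uniform on the unit sphere of a space of dimension at
least $d/3$. For a query with $|y|<K_0\sqrt d$, the spherical cap bound gives
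\[
 \mathbb P(|\ip y{u_t}|>\tau)\le2e^{-\tau^2/(6K_0^2)}=2Q^{-3}.
\]
So none of these events occurs, except with probability
$2r(Q^2+1)Q^{-3}=o(1)$. When none occurs, Lemma~\ref{lem:hard}(ii) and induction
on $j$ show that the hybrid run equals the run on $V_U$, and its output lies
outside $S_U$. By Lemma~\ref{lem:hard}(iii), the TV error averaged over $U$ is
$1-o(1)$.
\end{proof}

\section{Upper bounds}

\subsection{Local samplers as gradient networks}

\begin{definition}[Gradient network]
A network of size $P$ consists of real coefficients $(a_{ij})_{j<i\le P}$,
weights $w_i\ge0$ with $\sum_iw_i\le1$, and vectors $\omega_0,\dots,\omega_P$
that are fixed linear combinations of independent standard Gaussian vectors.
Given $F$ and an input $x$, its shifts and output are
\[
 e_i=\omega_i+\sum_{j<i}a_{ij}\nabla F(x+e_j),\qquad
 X=x+\omega_0-\sum_iw_i\nabla F(x+e_i).
\]
\end{definition}

\begin{proposition}[Local sampler]\label{prop:local}
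Let $q$ be a sufficiently large even integer, $\gamma:=q^{-\sqrt q}$ and
$\lambda:=\gamma^3$. There is a network of size $P\le q^{\cO(\sqrt q)}$ with
$\lambda\sum_j|a_{ij}|\le\gamma$ and $\|\omega_i\|\le q\sqrt d$ for all
$i\ge1$, such that
\[
 W_2(X,\nu^F_{1,x})\le2^{-q/2}\Lambda(x)
 \qquad\text{for all }F\in\cF_\lambda\text{ and }x\in\R^d.
\]
The scalar coefficients depend only on $q$.
\end{proposition}

The proof is in Appendix~\ref{app:local}. Besides accuracy, we will use the
signs of the $w_i$ and the bound on the $a_{ij}$.

Take $\eta:=\lambda/\kappa$ and $F:=f(\sqrt\eta\,\cdot)$. After rescaling the
$\omega_i$ and $e_i$ by $\sqrt\eta$, we obtain the step
\begin{equation}\label{eq:step}
 e_i=\omega_i+\eta\sum_{j<i}a_{ij}\nabla f(y+e_j),\qquad
 X=y+\omega_0-\eta\sum_iw_i\nabla f(y+e_i).
\end{equation}
For large $q$ it satisfies $\|\omega_i\|\le\sqrt d$ for $i\ge1$, and
\begin{equation}\label{eq:accuracy}
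 \kappa\eta\sum_j|a_{ij}|\le\gamma,\qquad
 W_2(X,\nu^f_{\eta,y})\le\iota\sqrt\eta\,(\sqrt d+|y|),
\end{equation}
with $\iota=2^{-q/2}\le\kappa\eta$. Since $\nabla f(0)=0$ and $\gamma\le1/2$, we
also have
\begin{equation}\label{eq:shiftsize}
 \max_i|e_i|\le2\max_{i\ge1}|\omega_i|+|y|.
\end{equation}
The Euler step $X=y+\sqrt\eta Z-\eta\nabla f(y)$ has the form \eqref{eq:step}
with $P=1$ and $e_1=0$. For any $\eta\le\kappa^{-2}$, the last inequality in
\eqref{eq:standard} shows that it satisfies \eqref{eq:accuracy} with
$\gamma=0$ and $\iota=\kappa\eta$.

\subsection{A proximal chain with many time scales}
Fix an integer $n\ge2$. In the rest of this section, constants $C$ may depend on
$\kappa$ and $n$, and $\eta$ is small in terms of $\kappa$ and $n$. For
$1\le j\le n$ put
\[
 v_j:=\frac{2^{j-1}\eta}{2^n-1},\qquad h_j:=nv_j,
\]
so that $\sum_jv_j=\eta$. Take independent $\bar\xi_j\sim\cN(0,(1-h_j)/n)$, let
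$\xi_j:=\bar\xi_j+\sqrt{v_j}Z_j$, and tilt the joint law by
$e^{-f(\xi_1+\dots+\xi_n)}$. Under the tilted law, $\sum_j\xi_j\sim\pi_V$. The
Gibbs sampler that alternates between $\bar\xi$ and $\xi$ is
\begin{equation}\label{eq:chain}
\begin{aligned}
 \bar\xi_j^{\,k}&=(1-h_j)\xi_j^{k-1}+\sqrt{(1-h_j)v_j}\,Z_j^k,\qquad
 y_k=\sum_j\bar\xi_j^{\,k},\qquad X_k\sim\nu^f_{\eta,y_k},\\
 \xi_j^k&=\bar\xi_j^{\,k}+\sqrt{v_j}\,\tilde Z_j^k
 +\frac{v_j}\eta\Big(X_k-y_k-\sum_i\sqrt{v_i}\,\tilde Z_i^k\Big).
\end{aligned}
\end{equation}
The second line is a Gaussian bridge with $\sum_j\xi_j^k=X_k$. We start at
$\xi^0=0$, run $N:=\lceil\eta^{-1}\log^2d\rceil$ steps, and generate each $X_k$
by an independent copy of \eqref{eq:step}.

\begin{lemma}[Mixing]\label{lem:mix}
If \eqref{eq:accuracy} holds with $\iota\le\kappa\eta$, then
$\|y_k\|\le C\sqrt d$ for all $k$, and
\[
 W_2(X_N,\pi_V)\le C\sqrt d\,\big(\iota/\sqrt\eta+e^{-(\log d)^2/C}\big).
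\]
\end{lemma}

\begin{proof}
Use the norm $|\xi|_v^2:=\eta\sum_j|\xi_j|^2/v_j$. Its weights depend only on
$n$, and $|\sum_j\xi_j|\le|\xi|_v$. Let $D_k$ be the $W_2$ distance in this norm
from $\xi^k$ to the stationary law. Then $D_0\le C\sqrt d$ by
\eqref{eq:standard}, and $\|y_k\|\le D_{k-1}+C\sqrt d$.

The update $\xi\mapsto\bar\xi$ contracts by $1-h_1$ under synchronous coupling.
In coordinates where $|\cdot|_v$ is Euclidean, the exact update
$\bar\xi\mapsto\xi$ samples from $\nu^F_{\eta,\bar\xi}$ for a convex $F$, so it
is nonexpansive. Changing $X_k$ by a vector $z$ changes $\xi^k$ by $|z|$ in this
norm. Therefore
\[
 D_k\le(1-h_1)D_{k-1}+\iota\sqrt\eta\,(C\sqrt d+D_{k-1}).
\]
Since $h_1\ge\eta/C$ and $\iota\sqrt\eta\le h_1/2$, we get
$D_k\le C\sqrt d\,(e^{-kh_1/2}+\iota/\sqrt\eta)$. Both claims follow.
\end{proof}

Now fix all the noise. Let $y=(y_k)_{k\le N}$, let $e=(e_{k,i})$ collect the
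shifts, and put $\Phi(y,e)_k:=\sum_iw_i\nabla f(y_k+e_{k,i})$. In
\eqref{eq:chain}, the difference $\xi_j^k-\bar\xi_j^{\,k}$ equals
$-v_j\Phi(y,e)_k$ plus noise. Unrolling the recursion gives
\begin{equation}\label{eq:system}
 y=b-A\,\Phi(y,e),\qquad
 A_{kl}:=\mathbf 1_{l<k}\sum_jv_j(1-h_j)^{k-l},
\end{equation}
where $b$ is a known linear function of the noise.

\begin{lemma}[Approximate symmetry]\label{lem:sym}
We have $\|A\|_{\rm op}\le1$. There is a symmetric matrix $\Sigma$ with
$n^{-1}I\preceq\Sigma\preceq I$ and $\|A-\Sigma\|_{\rm op}\le6/n$.
\end{lemma}

\begin{proof}
The matrix $A$ is a compression of the convolution operator with symbol
\[
 a(\alpha)=\frac1n\sum_j\frac{h_j(1-h_j)e^{i\alpha}}{1-(1-h_j)e^{i\alpha}}
 =\frac1n\sum_j\frac{h_j}{1-(1-h_j)e^{i\alpha}}-\eta .
\]
The first form gives $|a|\le1$, and the second gives
$\operatorname{Re}a\ge-\eta\ge-1/n$. With $u:=|1-e^{i\alpha}|$,
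\[
 |\operatorname{Im}a|
 \le\frac1n\sum_j\frac{h_j(1-h_j)u}{h_j^2+(1-h_j)u^2}
 \le\frac1n\sum_j\min\Big\{\frac u{h_j},\frac{h_j}u\Big\}\le\frac4n,
\]
because $h_{j+1}=2h_j$. Thus the skew part of $A$ has norm at most $4/n$, and
its symmetric part has spectrum in $[-1/n,1]$. Define $\Sigma$ by raising to
$1/n$ those eigenvalues of the symmetric part that lie below $1/n$.
\end{proof}

\subsection{Computing the trajectory at the optimal rate}
We use the triple momentum method \cite{VFL18}. Let $\phi$ be $1$-strongly
convex and $\kappa$-smooth on a Euclidean space, with minimizer $z_\star$.
Starting from $z_{-1}=z_0$, iterate
\begin{equation}\label{eq:tmm}
 z_{i+1}=z_i+\frac{\rho^2}{2-\rho}(z_i-z_{i-1})
 -\frac{1+\rho}\kappa\nabla\phi\Big(z_i+\frac{\rho^2(z_i-z_{i-1})}{(1+\rho)(2-\rho)}\Big).
\end{equation}
Their theorem states that the output
$z_m+\frac{\rho^2}{1-\rho^2}(z_m-z_{m-1})$ is within
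$C_\kappa\rho^m|z_0-z_\star|$ of $z_\star$.

For arrays of shifts, put $|e|_\circ^2:=\sum_k\max_i|e_{k,i}|^2$.

\begin{proposition}[Parallel solver]\label{prop:solver}
Fix $\bar\rho\in(\rho,1)$. There are $n$ and $C$, depending only on $\kappa$ and
$\bar\rho$, with the following property. If $\gamma\le1/n$, then for every
realization of the noise and every $T'$, one can compute $(\hat y,\hat e)$ with
\[
 |\hat y-y|+|\hat e-e|_\circ\le C\bar\rho^{\,T'}(|y|+|e|_\circ)
\]
in $T'$ rounds of width $NP$. For the Euler step, $\hat y_k$ is a function of
$b_1,\dots,b_k$.
\end{proposition}

\begin{proof}
Start at $(\hat y,\hat e)=(0,0)$ and work in blocks of $m+1$ rounds. In the
first round of a block, update all shifts by inserting $(\hat y,\hat e)$ into
the right side of the first equation in \eqref{eq:step}. Then, with $\hat e$
frozen, run $m$ steps of \eqref{eq:tmm} from $\hat y$, using
\[
 \mathcal R(z):=z-b+A\,\Phi(z,\hat e)
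\]
in place of $\nabla\phi(z)$. The output is the new $\hat y$. The last assertion
of the proposition holds because $A$ is lower triangular.

For the analysis, let $|z|_\Sigma^2:=\ip z{\Sigma^{-1}z}$, so that
$|z|\le|z|_\Sigma\le\sqrt n\,|z|$. Let
$\cE:=|\hat y-y|_\Sigma+|\hat e-e|_\circ$ at the start of a block. By
\eqref{eq:accuracy}, the updated shifts satisfy
$|\hat e-e|_\circ\le\gamma\cE$. Using the true shifts, define
\[
 \phi(z):=\tfrac12|z-y|_\Sigma^2+\sum_{k,i}w_if(z_k+e_{k,i})-\ip{\Phi(y,e)}z .
\]
Since $w_i\ge0$ and $\sum_iw_i\le1$, this function is $1$-strongly convex and
$\kappa$-smooth for $|\cdot|_\Sigma$. Its gradient in that geometry is
$\nabla_\Sigma\phi(z)=z-y+\Sigma(\Phi(z,e)-\Phi(y,e))$, so its minimizer is $y$.
By \eqref{eq:system},
\[
 \mathcal R(z)-\nabla_\Sigma\phi(z)
 =(A-\Sigma)\big(\Phi(z,e)-\Phi(y,e)\big)+A\big(\Phi(z,\hat e)-\Phi(z,e)\big).
\]
Lemma~\ref{lem:sym} bounds the $\Sigma$-norm of this difference by
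$6\kappa n^{-1/2}(|z-y|_\Sigma+\cE)$.

Since $\nabla_\Sigma\phi$ is $\kappa$-Lipschitz, induction over the $m$ steps
shows that our iterates stay within $C_{\kappa,m}\cE$ of $y$, and within
$C_{\kappa,m}n^{-1/2}\cE$ of the exact iterates \eqref{eq:tmm}. These constants
do not depend on $n$. Hence a block multiplies $\cE$ by at most
\[
 C_\kappa\rho^m+C_{\kappa,m}n^{-1/2}+n^{-1}.
\]
Choose first $m$ and then $n$ so that this is at most $\bar\rho^{\,m+1}$.
\end{proof}

\subsection{Upper bound for $c>\zs$}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix $\bar\rho\in(\rho,1)$. Let $q$ be the least even integer with
$2^{-q/4}\le\rho^T$, so that $q\asymp_{\kappa,c}\log d$. Use the network of
Proposition~\ref{prop:local}. For large $d$ we have $\gamma\le1/n$ and
\begin{equation}\label{eq:width}
 \eta^{-1}\le NP\le\exp\big(\cO_{\kappa,c}(\sqrt{\log d}\,\log\log d)\big)=d^{o(1)}.
\end{equation}
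Put $l:=\lceil\sqrt q\,\rceil$. Run the solver for $T-l-2$ rounds, and use one
more round to compute
$\hat X:=\hat y_N+\omega_{N,0}-\eta\Phi(\hat y,\hat e)_N$. By
Lemma~\ref{lem:mix} and \eqref{eq:shiftsize},
$\E(|y|+|e|_\circ)^2\le CNPd$. Proposition~\ref{prop:solver} and
Lemma~\ref{lem:mix} now give
\[
 W_2(\hat X,\pi_V)\le d^{1/2+o(1)}\bar\rho^{\,T}.
\]

To pass to TV, let $y':=(1-\eta)\hat X+\sqrt{\eta(1-\eta)}\,Z$. Apply a fresh
copy of \eqref{eq:step} at $y'$, computing its shifts by $l$ parallel
fixed-point iterations started at zero. This takes $l+1$ rounds. Return the
result plus $2^{-q/4}Z'$.

Define $y''$ like $y'$, but from an exact sample $X\sim\pi_V$. By
\eqref{eq:smooth}, $\TV(y',y'')\le W_2(\hat X,\pi_V)/\sqrt\eta$. Completing the
square shows that the law of $X$ given $y''$ is $\nu^f_{\eta,y''}$. So, if the
last stage is run at $y''$, its result before the final smoothing is within
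\[
 C\sqrt d\,\big(2^{-q/2}+\gamma^l\sqrt P\big)\le C\sqrt d\,2^{-q/2}
\]
of $\pi_V$ in $W_2$. After smoothing, its TV error is at most
$C\sqrt d\,2^{-q/4}$ by \eqref{eq:smooth}. The total TV error is therefore
at most $d^{1/2+o(1)}\bar\rho^{\,T}$. The width \eqref{eq:width} does not depend
on $\bar\rho$, so we may let $\bar\rho\downarrow\rho$ slowly with $d$.
\end{proof}

\subsection{Upper bound for $c\le\zs$}
The last step below uses the familiar principle that about $e^D$ proposals
correct a relative entropy $D$; compare \cite{CD18}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix $\bar\rho\in(\rho,1)$. Use the Euler step with $\eta:=d^{-6}$, and take
$\sum_j\sqrt{v_j}\tilde Z_j^k$ as its noise. This is permitted because that sum
is independent of the bridge noise in \eqref{eq:chain}. Then
$\xi_j^k=\bar\xi_j^{\,k}+\sqrt{v_j}\tilde Z_j^k-v_j\nabla f(y_k)$. Let
$\mathbf z$ collect all the $Z_j^k$ and $\tilde Z_j^k$, and write
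$y(\mathbf z)$ and $X_N(\mathbf z)$ for the resulting chain. For standard
Gaussian $\mathbf z$, Lemma~\ref{lem:mix} and \eqref{eq:smooth} give
\begin{equation}\label{eq:euler}
 \TV\big(X_N(\mathbf z)+d^{-3/2}Z,\pi_V\big)\le C/d.
\end{equation}

\emph{A proposal.} Draw $\mathbf z$ and run the solver for $T-2$ rounds. In two
more rounds compute
\[
 \bar y:=b-A\nabla f(\hat y),\qquad
 \Delta_k:=\nabla f(\bar y_k)-\nabla f(\hat y_k).
\]
Obtain $\mathbf z'$ from $\mathbf z$ by adding $\sqrt{v_j}\Delta_k$ to each
$\tilde Z_j^k$. This changes $b$ to $b+A\Delta$, and
$\bar y=b+A\Delta-A\nabla f(\bar y)$. Hence $\bar y=y(\mathbf z')$, and we know
$X_N(\mathbf z')$ exactly.

\emph{Its likelihood ratio.} The vector $\Delta_k$ depends only on the noise
preceding $\tilde Z^k$. So $\mathbf z\mapsto\mathbf z'$ is a triangular
volume-preserving bijection. The density of the standard Gaussian relative to
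the law of $\mathbf z'$ is therefore
\[
 \mathsf w=\exp\big(\tfrac12|\mathbf z|^2-\tfrac12|\mathbf z'|^2\big)
 =\exp\big(\tfrac12|\mathbf z'-\mathbf z|^2-\ip{\mathbf z'}{\mathbf z'-\mathbf z}\big).
\]
By Proposition~\ref{prop:solver} and $\|A\|_{\rm op}\le1$, both $\hat y$ and
$\bar y$ are within $C\bar\rho^{\,T}|y(\mathbf z)|$ of $y(\mathbf z)$. For large
$d$ this implies $|y(\mathbf z)|\le2|\bar y|$. Thus, for every $\mathbf z$,
\[
 |\mathbf z'-\mathbf z|^2=\eta|\Delta|^2\le C\eta\bar\rho^{\,2T}|y(\mathbf z')|^2.
\]
Let $\E'$ denote expectation when $\mathbf z'$ is standard Gaussian. By
Lemma~\ref{lem:mix},
$\E'|\mathbf z'-\mathbf z|^2\le D:=Cd\bar\rho^{\,2T}\log^2d$, and $D\ge1$. The
inner product in $\mathsf w$ is then a martingale sum with second moment at most
$D$. Hence $\E'|\log\mathsf w|\le2D$.

\emph{Rejection.} Put $\ell:=D\log d$. Generate $\lceil e^{2\ell}\rceil$
independent proposals in parallel, and accept each with probability
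$\min\{1,e^{-\ell}\mathsf w\}$. The subprobability law of an accepted
$\mathbf z'$ has density $e^{-\ell}\min\{1,e^\ell/\mathsf w\}$ relative to the
standard Gaussian. By Markov's inequality, this minimum equals one outside a set
of Gaussian measure $2/\log d$. So some proposal is accepted with probability
$1-o(1)$, and the first accepted $\mathbf z'$ is within $2/\log d$ of standard
Gaussian in TV. Return $X_N(\mathbf z')+d^{-3/2}Z$ and apply \eqref{eq:euler}.

The width is $N\lceil e^{2\ell}\rceil$. Letting $\bar\rho\downarrow\rho$ slowly
makes this $\exp(d^{1-c/\zs+o(1)})$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:hard}: curvature, hiding, and the test set}
\label{app:lower}

By \eqref{eq:delta}, $\delta_{t+1}\le\rho\delta_t$, that is,
$\delta_t+s\delta_{t+1}\le s\delta_t$. Telescoping gives
\begin{equation}\label{eq:tel}
 \sum_{j<t<k}\delta_t+s\delta_k\le s\delta_{j+1}\le(s-1)\delta_j\qquad(k>j).
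\end{equation}
Since $\rho\delta_j-\delta_{j+1}=4\tau$ and $s^3\rho/L\ge s-1$, we also have
\begin{equation}\label{eq:margin}
 b_j-b_{j+1}-\frac s{s+1}\delta_j^2
 =\frac{s^3}L(\rho^2\delta_j^2-\delta_{j+1}^2)\ge4(s-1)\tau\delta_j .
\end{equation}
In particular, $b_j$ is decreasing. Moreover
$\delta_1\le4s\eps_0\sqrt d/\rho$, $|p_j|\le s\delta_1$ and
$b_j\le C_\kappa\delta_1^2$. Choose $\eps_0$ so that
$|p_j|\le\min\{L,a_0\}\sqrt d/8$ and $b_j\le a_0d/4$. Then, for all $j$,
\begin{equation}\label{eq:wall}
 |\ell_j(y)|\le a_0d/2\ \text{ if }|y|\le2\sqrt d,\qquad
 \ell_j(y)\le|y|^2-5d\ \text{ if }|y|\ge3\sqrt d.
\end{equation}
Call the minimizer in $\env h(x)$ the proximal point of $x$. We will use twice
that if $h\ge h'$, with equality at the proximal point of $x$ for $h'$, then
$\env h(x)=\env h'(x)$.

\paragraph{(i).}
The envelope of a convex function lies in $\cF_L$, and mollification preserves
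this class. By \eqref{eq:wall}, the nonnegative function $h_{r+1}$ vanishes on
the unit ball. Hence $(\env h_{r+1})*\varphi$ is smooth, nonnegative, and zero
at the origin.

\paragraph{(ii).}
It suffices to show $\env h_{r+1}=\env h_j$ at every $(y',w')$ within distance
$2$ of $(y,w)$. Let $z$ be the first component of its proximal point for $h_j$.
The subdifferential rule for a maximum gives
\[
 z=\beta\,(y'-p/L),\qquad \tfrac L{L+2}\le\beta\le1,\qquad
 p\in\operatorname{conv}\{0,p_1,\dots,p_j\}.
\]
If $|y|\ge K_0\sqrt d$, then $|z|\ge3\sqrt d$, and the wall dominates all affine
pieces at $z$. In the other case, the coordinates $z_t:=\ip z{u_t}$ satisfy
$|z_t|\le2\tau$ for $t>j$, and $-z_j\le2\tau+s\delta_j/L$. For $k>j$,
\eqref{eq:tel} and \eqref{eq:margin} give
\begin{align*}
 \ell_k(z)-\ell_j(z)
 &=b_k-b_j-(s-1)\delta_jz_j+\sum_{j<t<k}\delta_tz_t+s\delta_kz_k\\
 &\le b_{j+1}-b_j+\frac s{s+1}\delta_j^2+4(s-1)\tau\delta_j\le0 .
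\end{align*}
In both cases $h_{r+1}=h_j$ at the proximal point.

\paragraph{(iii).}
Let $\ell:=\max_j\ell_j$ and $h^0(y,w):=\ell(y)+\psi(w)\le h_{r+1}(y,w)$. Define
$V^0\le V_U$ from $h^0$ in the same way. Let $\Pi$ be the projection onto the
span of $U$. Under $\pi_{V^0}$, the vectors $\Pi y$, $y-\Pi y$ and $w$ are
independent. The second is standard Gaussian on its subspace, and
$w\sim\cN(0,(1+L/\kappa)^{-1})$.

By \eqref{eq:delta}, all the $\ell_j$ agree at $-(\kappa/L)p_{r+1}$. So
$p_{r+1}$ is a subgradient of $\ell$ there, which means
$\nabla\env\ell(-p_{r+1})=p_{r+1}$. Mollification changes the gradient by at most
$L$, so the mode of $\Pi y$ is within $L$ of $-p_{r+1}$. By
\eqref{eq:standard},
\[
 \|\Pi y+p_{r+1}\|\le\sqrt r+L=o(\tau).
\]
We have $\ip{p_{r+1}}{u_r}=\delta_r\ge4\tau$ and $(1+L/\kappa)^{-1}>1/2$.
Therefore the set $E:=S_U\cap\{|w|\ge\sqrt{d/5}+1\}$ has
$\pi_{V^0}(E)=1-o(1)$.

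Take a point within distance $1$ of $E$, and let $(z,w'')$ be its proximal point
for $h^0$. Then $|z|\le2\sqrt d$ and $|w''|\ge(L/\kappa)\sqrt{d/5}$, so
$\psi(w'')\ge3a_0d$. By \eqref{eq:wall}, $h_{r+1}=h^0$ at $(z,w'')$. Thus
$V_U=V^0$ on $E$. Since $V_U\ge V^0$ everywhere,
$\pi_{V_U}(E)\ge\pi_{V^0}(E)$. \qed

\section{Proofs for the local sampler}\label{app:local}

See Section~\ref{sec:related} for the origin of the methods used here. We first
construct accurate formulas that may use the exact means $g_t$. We then simulate
these formulas using $\nabla F$ alone. Throughout, $q$ is a large even integer,
$F\in\cF_\lambda$ with $\lambda\le1/8$, and $C$ denotes absolute constants. We
drop the superscript on $\nu^F_{t,x}$.

\subsection{Dimension-free derivative bounds}

A \emph{split} of a tensor divides its indices into nonempty sets of inputs and
outputs, and so defines a matrix. Let $\|B\|_*$ be the largest operator norm of
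a split. A split acts on another tensor by contracting its inputs with some of
that tensor's indices.

Let $B\cdot B'$ be a contraction, along one index, of two tensors of order at
least two. In any split of $B\cdot B'$, one factor carries an input and the
other carries an output. Treating the contracted index as an output of the first
and an input of the second shows that
\begin{equation}\label{eq:contract}
 \text{each split of }B\cdot B'\text{ is a composition of a split of }B
 \text{ and a split of }B'.
\end{equation}
In particular, $\|B\cdot B'\|_*\le\|B\|_*\|B'\|_*$. Define $F_t$ by
$e^{-F_t}=e^{-F}*\cN(0,t)$, so that $\nabla F_t=g_t$.

\begin{lemma}[cf.\ \cite{Ope26}]\label{lem:jets}
For $k\ge2$, we have $\|D^kF_t\|_*\le\lambda(k^C/\sqrt t)^{k-2}$.
\end{lemma}

\begin{proof}
By scaling and translation, take $t=1$ and evaluate at $0$. Put
$\nu:=\nu_{1,0}$, $\chi_z:=d\nu_{1,z}/d\nu$ and
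$\chi'_z:=(\nabla F-g_1(z))\chi_z$. Regard the $j$th derivatives of $\chi_z$ and
$\chi'_z$ at $z=0$ as linear maps $E_j$ and $E_j'$ from tensors to $L^2(\nu)$.
Apart from $E_0=1$, their values have mean zero. Since
$\chi_z(y)\propto e^{\ip zy}$,
\[
 \nabla_y\chi_z=z\chi_z,\qquad
 \nabla_y\chi'_z=\chi_z\nabla^2F+z\otimes\chi'_z\quad\text{a.e.}
\]
The Poincar\'e inequality gives $\|E_j\|_{\rm op}\le j\|E_{j-1}\|_{\rm op}$ and
$\|E_j'\|_{\rm op}\le\lambda\|E_j\|_{\rm op}+j\|E'_{j-1}\|_{\rm op}$. Hence
$\|E_j\|_{\rm op}\le j!$ and $\|E_j'\|_{\rm op}\le\lambda(j+1)!$.

Since $\chi_z\chi_w$ is proportional to $\chi_{z+w}$,
\[
 g_1(z+w)-g_1(z)=\frac{\E_\nu[\chi'_z\chi_w]}{\E_\nu[\chi_z\chi_w]}.
\]
Differentiate $i\ge0$ times in $z$ and $j\ge1$ times in $w$ at zero, where
$i+j=k-1$, and take the $w$-indices as inputs. By symmetry, the left side runs
through all splits of $D^kF_1(0)$. The right side is a signed sum of at most
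$k^{Ck}$ tensor products of one matrix $(E'_a)^*E_b$ and matrices $E_a^*E_b$,
with derivative orders summing to $k-1$. Its norm is at most $\lambda k^{Ck}$,
which suffices for $k\ge3$. For $k=2$ the only nonzero term is $(E_0')^*E_1$,
of norm at most $\lambda$.
\end{proof}

All fields below are smooth with polynomially bounded derivatives, so
integration by parts is justified. For $\mu\propto e^{-U}$, let
$\delta\phi:=\nabla U\cdot\phi-\operatorname{div}\phi$ be the adjoint of $D$,
acting on one index of a tensor field. Given $\Omega\ge1$, put
\[
 \|\phi\|_{(k)}:=\max_{0\le j\le k}\frac{\|D^j\phi\|_{L^2(\mu)}}{j!\,\Omega^j}.
\]

\begin{lemma}\label{lem:sobolev}
Let $k\le3q$. Suppose $\|D^{j+2}U\|_*\le2\Omega^j$ and
$\|D^jB\|_*\le\beta\Omega^j$ everywhere, for $0\le j\le k$. Then every split of
$B$ satisfies $\|B\phi\|_{(k)}\le3\beta\|\phi\|_{(k)}$. If $k\ge1$, then
\[
 \|D\phi\|_{(k-1)}+\|\delta\phi\|_{(k-1)}\le Cq\Omega\|\phi\|_{(k)}.
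\]
\end{lemma}

\begin{proof}
The first claim follows from Leibniz's rule, with the derivative indices of $B$
as outputs, and $\sum_i1/i!\le3$. The claim for $D$ is immediate. For $\delta$,
we have $D\delta\phi=\delta D\phi+D^2U\phi$. Integration by parts then gives
$\|\delta\phi\|^2\le\|D\phi\|^2+2\|\phi\|^2$ in $L^2(\mu)$. Iterating the
commutation rule gives
\[
 D^j\delta\phi=\delta D^j\phi+\sum_{i<j}D^i\big(D^2U\,D^{j-1-i}\phi\big).
\]
By Leibniz's rule, each term of the sum has norm at most
$6(j-1)!\,\Omega^{j-1}\|\phi\|_{(k)}$.
\end{proof}

\paragraph{The probability flow.}
Let $X\sim\nu_{1,0}$. For $0\le r<1$, let $\mu_r$ be the law of
$Y=rX+\sqrt{1-r^2}Z$. Given $Y$, the vector $X$ has law $\nu_{1-r^2,rY}$. The
potential of $\mu_r$ is $U_r(y)=\frac12|y|^2+F_{1-r^2}(ry)$. With
$m_r(y):=g_{1-r^2}(ry)$, we have $\nabla U_r=y+rm_r$. The equation
\begin{equation}\label{eq:hj}
 \partial_tF_t=\tfrac12\Delta F_t-\tfrac12|\nabla F_t|^2
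\end{equation}
gives $\partial_r\mu_r=\operatorname{div}(\mu_rm_r)$. So the flow defined by
$\partial_rS_r=-m_r\circ S_r$ and $S_0=\mathrm{id}$ sends a standard Gaussian
$G$ to $\mu_r$. Put $M_r:=m_r\circ S_r$ and $J_r:=(DS_r)^{-1}$. Note that $M_0$
is the constant $g_1(0)$.

\begin{lemma}\label{lem:flow}
Let $\sigma_r:=\sqrt{1-r^2}$. Then
\begin{align}
 \|\partial_r^kM_r(G)\|&\le\lambda\sqrt d\,(q^C/\sigma_r^2)^k
 &&(1\le k\le q+1),\label{eq:time}\\
 \|D^{k+1}M_r\|_*+\|D^k(J_r-I)\|_*&\le C\lambda\,(q^C/\sigma_r)^k
 &&(0\le k\le3q).\label{eq:space}
\end{align}
\end{lemma}

\begin{proof}
Put $B_m(y):=(D^mF_{1-r^2})(ry)$. By Lemma~\ref{lem:jets}, there is
$\Omega=q^C/\sigma_r$ with $\|B_m\|_*\le\lambda\Omega^{m-2}$ for $2\le m\le5q$.
Also $DB_m=rB_{m+1}$.

\emph{Time derivatives.} Let $\cD:=\partial_r-m_r\cdot\nabla$, so that
$\partial_r^kM_r=(\cD^kB_1)\circ S_r$. Take $\delta$ with respect to $\mu_r$.
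Differentiating \eqref{eq:hj} gives
\[
 \cD B_m=\delta B_{m+1}
 +r\sum_{\emptyset\ne I\subsetneq\{1,\dots,m\}}B_{|I|+1}\cdot B_{m-|I|+1}.
\]
Direct calculation gives $[\cD,D]=rB_2D$. Since
$\partial_r\int\phi\,d\mu_r=\int\cD\phi\,d\mu_r$, duality gives
$[\cD,\delta]=r\delta B_2$. For any split of $B_m$ with $m\ge2$, the product
rule gives
\[
 (\delta B_{m+1})\phi=\delta(B_{m+1}\phi)+B_{m+1}D\phi,
\]
where the extra index is an output in the first term and an input in the second.

Fix a unit vector $v$. Then $\cD\ip v{B_1}=\delta B_2v$. By these rules and
\eqref{eq:contract}, $\cD^k\ip v{B_1}$ is a sum of words applied to the constant
field $v$, each multiplied by a power $r^j$ with $j\le k$. The letters are $D$,
$\delta$, and splits of $B_m$ with $m\ge2$. Each word has at most $k+1$ letters,
including at least one $B_m$. Give $D$ and $\delta$ weight one, and give $B_m$
weight $m-2$. An application of $\cD$ raises the weight by at most two. By
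Lemma~\ref{lem:sobolev}, each word has $L^2(\mu_r)$ norm at most
$\lambda(Cq)^{k+1}\Omega^{2k}$.

To count words with multiplicity, assign to each the product of $m!$ over its
letters $B_m$. Since
\[
 \sum_I(|I|+1)!\,(m-|I|+1)!\le(m+1)^3\,m!,
\]
an application of $\cD$ multiplies the sum of these products by at most $q^C$.
So there are at most $q^{Ck}$ words. Summing squares over an orthonormal basis
of vectors $v$ proves \eqref{eq:time}.

\emph{Space derivatives.} Let $u:=1/(2\Omega)$. At a fixed point of $\R^d$, put
$[\phi]:=\sum_{k=1}^{4q}\frac{u^k}{k!}\|D^k\phi\|_*$. For $r'\le r$, the
Fa\`a di Bruno formula and \eqref{eq:contract} give
\[
 [M_{r'}]\le\frac\lambda\Omega\big(e^{\Omega[S_{r'}]}-1\big),
\]
which is at most $4\lambda u$ whenever $[S_{r'}]\le2u$. Since $[S_0]=u$ and
$\partial_{r'}S_{r'}=-M_{r'}$, a continuity argument shows that $[M_r]$ and
$[S_r-\mathrm{id}]$ are at most $4\lambda u$.

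On matrix fields, $\sum_{k=0}^{3q}\frac{(u/2)^k}{k!}\|D^k\cdot\|_*$ is
submultiplicative. It is at most $4\lambda$ on $DS_r-I$, and hence at most
$8\lambda$ on $J_r-I$, by the Neumann series. Since $k!\le(4q)^k$ in this range,
\eqref{eq:space} follows.
\end{proof}

\subsection{Formulas in exact means}

Let $G,H$ be independent standard Gaussian vectors. A \emph{formula centered at
$x$} is a finite sequence of \emph{gates} $g_{t_i}(x_i)$ with arguments
\begin{equation}\label{eq:formula}
 x_i=x+\ell_iG+\ell_i'H+\sum_{j<i}a_{ij}\,g_{t_j}(x_j),\qquad
 |\ell_i|,|\ell_i'|\le1,
\end{equation}
whose scalars do not depend on $F$, $x$ or $d$. Its \emph{fan-in} is the largest
number of nonzero terms in one of these sums. Its \emph{gain} is
$\lambda\max_i\sum_j|a_{ij}|$. If the gain is at most $1/2$, then
\eqref{eq:localmoments} gives
\begin{equation}\label{eq:growth}
 \max_i\Lambda(x_i)\le2\big(\Lambda(x)+\lambda|G|+\lambda|H|\big).
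\end{equation}

\begin{lemma}\label{lem:formulas}
There is an absolute integer $C_0$ such that the following holds. Let
$2^{-2q}\le\sigma\le1/2$, $R:=\sqrt{1-\sigma^2}$ and
$0<\lambda\le\theta\le(\sigma/q)^{C_0}$. There are two formulas with fan-in at
most $q^{C_0}$ and all $t_i\in[\sigma^2,1]$, as follows.
\begin{enumerate}[label=(\alph*)]
\item The first has gain at most $q\lambda$. For a convex combination $\bar g$
of at most $q^{C_0}$ of its gates, $G-R\bar g$ is within
$2^{-q}\lambda\Lambda(x)$ in $W_2$ of $R(X-x)+\sigma Z$, where $X\sim\nu_{1,x}$.
\item The second has gain at most $\theta(q/\sigma)^{C_0}$. It has $q$ outer
gates, with $t_i=\sigma^2$ and $\ell_i=R$, such that for $s_0:=\lambda/\theta$,
\[
 W_2\Big(s_0H+\sum_{i\text{ outer}}w_i\,g_{\sigma^2}(x_i),\
 \cN(g_1(x),s_0^2)\Big)\le2^{-q}\lambda\Lambda(x).
\]
Here the $w_i$ are the $q$ Gauss--Legendre weights on $[0,1]$.
\end{enumerate}
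\end{lemma}

\begin{proof}
Translate so that $x=0$. Write $\Lambda:=\Lambda(0)$ and $\eps:=q^{-q}$. The
symbol $\Xi$ denotes a power $(q/\sigma)^C$ that may increase from line to line.
Since $\sigma\ge2^{-2q}$, we always have $\Xi\eps\le2^{-q}$ for large $q$. The
constant $C_0$ is chosen last.

\emph{Step 1: collocation.} A polynomial $p$ of degree below $q$ on $[0,1]$
satisfies $\sup|p|\le q\|p\|_{L^2}$. Gauss quadrature is exact for $p^2$, so
interpolation at the $q$ Gauss nodes has Lebesgue constant at most $q$. By
Markov's inequality for polynomials, the first node is at least $1/(2q^2)$. By
the same inequality, for the nodes $\alpha_l$ of $[0,h]$ there are scalars
$\beta_l$ with
\begin{equation}\label{eq:fd}
 p'(0)=\sum_l\beta_l\,p(\alpha_l)\quad(\deg p<q),\qquad
 \sum_l|\beta_l|\le2q^3/h.
\end{equation}

Consider a random path $z_\tau=b_\tau+\int_0^\tau k(\tau,\tau')v_{\tau'}\,d\tau'$
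on an interval of length at most one, with a deterministic kernel $|k|\le1$.
Divide the interval into panels. Suppose that
$h^q\|\partial_\tau^qv_\tau\|\le\eps'$ on each panel of length $h$, and that
$\hat v_\tau$ are $(2q)^{-1}$-Lipschitz maps with
$\|\hat v_\tau(z_\tau)-v_\tau\|\le\eps'$. Let $\tau_i$ be the Gauss nodes of all
panels, and let $L_i$ be their Lagrange polynomials, extended by zero outside
their panels. Starting from $\hat z=b$, iterate
\begin{equation}\label{eq:colloc}
 \hat z_\tau\leftarrow b_\tau+\sum_iW_i(\tau)\,\hat v_{\tau_i}(\hat z_{\tau_i}),
 \qquad W_i(\tau):=\int_0^\tau k(\tau,\tau')L_i(\tau')\,d\tau'.
\end{equation}
We have $\sum_i|W_i(\tau)|\le q$. By Taylor's theorem, one iteration turns an
error $E$ into at most $E/2+2q\eps'$. After $l$ iterations,
\[
 \sup_\tau\|\hat z_\tau-z_\tau\|\le4q\eps'+2^{-l}\sup_\tau\|v_\tau\|.
\]
Also, $b\mapsto\hat z$ is $2$-Lipschitz in the supremum norm. In every use below
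$\|v_\tau\|\le\Lambda$, and we take $2^{-l}\le\lambda\eps$.

\emph{Step 2: transport.} Divide $[0,R]$ at the points $1-(1-q^{-C})^i$, with
$C$ large. There are $q^{\cO(1)}$ panels, and \eqref{eq:time} gives
$h^q\|\partial_r^qM_r(G)\|\le\eps\lambda\sqrt d$ on each. Step 1 with
$\hat v_r=-m_r$ yields maps $\hat S_r$ with
$\|\hat S_r(G)-S_r(G)\|\le\Xi\eps\lambda\Lambda$. The numbers $W_i(R)$ are Gauss
weights, so they are positive with sum $R$. This proves (a).

Running the same scheme backward from $r$ to $0$ gives a $2$-Lipschitz map
$\check S_r$. It approximates $S_r^{-1}$ in $L^2(\mu_r)$ with the same accuracy.

\emph{Step 3: stationary flows.} For a matrix field $K(G)$, let $\delta K$ be
the vector of Gaussian divergences of its columns. The vector field
$(KH,-\delta K)$ on $\R^{2d}$ has generator
\[
 \cA_K\phi=\ip{KH}{\nabla_G\phi}-\ip{\delta K}{\nabla_H\phi}
 =\delta\left[\begin{pmatrix}0&-K\\K^\top&0\end{pmatrix}\nabla\phi\right].
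\]
Our fields are smooth with linear growth, so their flows are global. The
divergence form shows that these flows preserve the standard Gaussian. Thus the
$k$th time derivative of $\phi$ along the flow has norm $\|\cA_K^k\phi\|$.

Apply Lemma~\ref{lem:sobolev} to the Gaussian measure, using \eqref{eq:space}.
Each application of $\cA_I$ or $\cA_{J_r}$ uses two derivatives and costs a
factor $\Xi$. Each application of $\cA_{J_r-I}$ uses two derivatives and costs
$\lambda\Xi$. Since a generator starts with $\nabla$, only $\nabla\phi$ enters
these estimates. We apply them to each coordinate of a vector-valued function
and sum squares, which produces one factor $\sqrt d$.

\emph{Step 4: a formula for $(J_r-I)H$.} The change of variables $Y=S_r(G)$ and
integration by parts give $\delta J_r=\nabla U_r\circ S_r$. So the flow
$(G^\alpha,H^\alpha)$ of $\cA_{J_r}$ is the Hamiltonian flow of $U_r$, pulled
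back by $S_r$. Explicitly, $G^\alpha=S_r^{-1}(Y^\alpha)$, where
\begin{equation}\label{eq:ham}
 Y^\alpha=S_r(G)\cos\alpha+H\sin\alpha
 -r\int_0^\alpha\sin(\alpha-\alpha')\,m_r(Y^{\alpha'})\,d\alpha'.
\end{equation}
Put $\Delta_r^\alpha:=G^\alpha-G\cos\alpha-H\sin\alpha$. It vanishes at
$\alpha=0$, where its derivative is $(J_r-I)H$. Since $\cA_I^2G=-G$,
\[
 \partial_\alpha^2\Delta_r^\alpha+\Delta_r^\alpha
 =\big[(\cA_{J_r}\cA_{J_r-I}+\cA_{J_r-I}\cA_I)G\big](G^\alpha,H^\alpha).
\]
Also $m_r(Y^\alpha)=M_r(G^\alpha)$. Step 3 therefore gives, for $\alpha\le1$ and
some $\Xi_1=(q/\sigma)^C$,
\[
 \|\partial_\alpha^q\Delta_r^\alpha\|+\|\partial_\alpha^qm_r(Y^\alpha)\|
 \le\lambda\sqrt d\,\Xi_1^q.
\]

Let $h:=1/(q\Xi_1)$. Apply $\hat S_r$ to $G$, solve \eqref{eq:ham} by Step 1 on
the single panel $[0,h]$, apply $\check S_r$, and subtract
$G\cos\alpha+H\sin\alpha$. Call the result $\hat\Delta_r^\alpha$. Each of the
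three maps is accurate at its exact input, because $Y^\alpha\sim\mu_r$, and each
is $2$-Lipschitz. Hence
$\|\hat\Delta_r^\alpha-\Delta_r^\alpha\|\le\Xi\eps\lambda\Lambda$. By
\eqref{eq:fd} and Taylor's theorem,
\begin{equation}\label{eq:jac}
 \Big\|\sum_l\beta_l\hat\Delta_r^{\alpha_l}-(J_r-I)H\Big\|
 \le\Xi\eps\lambda\Lambda.
\end{equation}
The linear terms in $\hat\Delta_r^\alpha$ cancel. What remains is a combination
of gates whose coefficients have absolute sum at most $3q$. All arguments have
the form \eqref{eq:formula} with gain at most $3q\lambda$. In particular,
$\hat\Delta_r^\alpha$ is $6q\lambda$-Lipschitz in $(G,H)$.

\emph{Step 5: the centered mean is nearly a divergence.} Put
\[
 \psi_r:=\delta(J_r-I)=rM_r-\int_0^rM_{r'}\,dr'.
\]
Then $\partial_r\psi_r=r\,\partial_rM_r$, and so
\[
 M_R-M_0=\frac{\psi_R}R+\int_0^R\frac{\psi_r}{r^2}\,dr,\qquad
 \frac{\psi_r}{r^2}=\int_0^1\tau\,(\partial_rM)_{r\tau}\,d\tau.
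\]
Apply Gauss quadrature to the first integral on the panels of Step 2. The second
identity and \eqref{eq:time} control the error. We obtain at most $q^C$ nodes
$r_j\in(0,R]$ and scalars $c_j$ with $\sum_j|c_j|\le q^C$, such that
\begin{equation}\label{eq:stein}
 K:=\sum_jc_j(J_{r_j}-I)\qquad\text{satisfies}\qquad
 \|\delta K-(M_R-M_0)\|\le\Xi\eps\lambda\sqrt d.
\end{equation}

\emph{Step 6: centering.} Let $(G_\tau,H_\tau)$, $0\le\tau\le1$, be the flow of
$v:=s_0^{-1}(-KH,\delta K)$ started at $(G,H)$. By \eqref{eq:stein} and
stationarity,
\begin{equation}\label{eq:center}
 \Big\|s_0H+\int_0^1M_R(G_\tau)\,d\tau-\big(g_1(0)+s_0H_1\big)\Big\|
 \le\Xi\eps\lambda\sqrt d,
\end{equation}
and $g_1(0)+s_0H_1$ has exactly the law $\cN(g_1(0),s_0^2)$.

The generator $-s_0^{-1}\cA_K$ costs $\theta\Xi$ per application. For large
$C_0$, the $q$th time derivatives of $v(G_\tau,H_\tau)$ and $M_R(G_\tau)$
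therefore have norms at most $\eps\sqrt d$ and $\eps\lambda\sqrt d$,
respectively. Define
\[
 \hat v(G,H):=s_0^{-1}\Big(-\sum_{j,l}c_j\beta_l\hat\Delta_{r_j}^{\alpha_l},\
 m_R(\hat S_R(G))-g_1(0)\Big).
\]
This map is $\theta\Xi$-Lipschitz. By \eqref{eq:jac}, \eqref{eq:stein} and
stationarity, it differs from $v$ along the flow by at most
$\theta\Xi\eps\Lambda$ in $L^2$. For large $C_0$, Step 1 applies on the single
panel $[0,1]$ and gives $\|\hat G_\tau-G_\tau\|\le\Xi\eps\Lambda$.

Replace the integral in \eqref{eq:center} by
$\sum_iw_i\,m_R(\hat S_R(\hat G_{\tau_i}))$. Since $m_R\circ\hat S_R$ is
$2\lambda$-Lipschitz, the additional error is at most $\Xi\eps\lambda\Lambda$.
These $q$ terms are the outer gates, and they have $t_i=\sigma^2$ and
$\ell_i=R$. Finally, each iterate of \eqref{eq:colloc} in this step equals
$(G,H)$ plus at most $q^C$ gates, with coefficients of absolute sum at most
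$\Xi/s_0$. Together with $\lambda\le\theta$, this gives the stated fan-in and
gain.
\end{proof}

We apply Lemma~\ref{lem:formulas} at variance $t\le1$ through
$F(\sqrt t\,\cdot)\in\cF_{t\lambda}$. In the original units, $G$ and $H$ are
multiplied by $\sqrt t$ in \eqref{eq:formula} and \eqref{eq:growth}, the $t_i$
are multiplied by $t$, and the gain is unchanged. Part (b) then approximates
$\cN(g_t(x),s_0^2)$ within $2^{-q}\Lambda(x)$, provided that
$\theta:=\lambda\sqrt t/s_0$ lies between $t\lambda$ and $(\sigma/q)^{C_0}$.

\subsection{Proof of Proposition~\ref{prop:local}: from exact means to gradients}

\paragraph{Parameters.}
Recall that $\gamma=q^{-\sqrt q}$ and $\lambda=\gamma^3$. Put $C_1:=2C_0+4$,
$p:=\lceil2\sqrt q/\log q\rceil$, and
\[
 \sigma_0:=\frac1q,\qquad\sigma_{k+1}:=\sigma_k^{1+1/C_1},\qquad
 \vartheta_j:=\gamma^2q^{-C_1j}\ \ (j\in\mathbb Z),\qquad
 \theta_{j,k}:=\vartheta_j\sigma_k^{C_1}.
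\]
Let $k_*$ be the least $k\ge1$ with $\sigma_{k-1}\le2^{-q}$. Then
$k_*=\cO(\log q)$, $pk_*=\cO(\sqrt q)$, and $\sigma_k\ge2^{-2q}$ for $k<k_*$.
For large $q$,
\begin{equation}\label{eq:params}
 \theta_{j,k+1}=\sigma_k\theta_{j,k},\qquad
 \theta_{j-1,0}=\vartheta_j,\qquad
 q^3\lambda\le\theta_{p,0},\qquad
 6^{pk_*}\gamma\le1.
\end{equation}

\paragraph{Expressions.}
An \emph{expression} is a finite tree $E=b+\sum_ia_i\,g_{t_i}(E_i)$, where $b$
is a known vector, $0<t_i\le1$, and the $E_i$ are expressions. We also write $E$
for its value, which is not known to the algorithm. The gate $g_t(E)$ has
children $g_{t_i}(E_i)$, and its \emph{load} is
$\lambda\sum_i|a_i|\sqrt{t_i/t}$. Call this gate \emph{$(j,k)$-admissible} if
\begin{itemize}
\item $\sqrt t\le\sigma_0\cdots\sigma_{k-1}$, where the empty product is one;
\item its load is at most $\vartheta_j\sigma_k$;
\item each gate $i\ge1$ generations below it has load at most
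$\vartheta_{j-i}\sigma_0$.
\end{itemize}
Its children are then $(j-1,0)$-admissible.

\paragraph{Two routines.}
For $0\le j\le p$, $0\le k\le k_*$ and a $(j,k)$-admissible gate, the routine
$\Mean_{j,k}(g_t(E))$ aims to sample from
\[
 \cN(g_t(E),s^2),\qquad s:=\lambda\sqrt t/\theta_{j,k}.
\]
The routine $\Draw_j(E,\tau)$ aims to sample from $\cN(E,\tau^2)$. It returns
\[
 b+\sum_ia_i\Mean_{j,0}(g_{t_i}(E_i))
 +\Big(\tau^2-\sum_ia_i^2s_i^2\Big)^{1/2}Z,
\]
where $s_i$ is the noise level of the $i$th call. Every call uses fresh
randomness. We define $\Mean_{j,k}(g_t(E))$ as follows, with
$R:=\sqrt{1-\sigma_k^2}$.
\begin{enumerate}
\item If $j=0$, return $sZ$.
\item Draw $X:=\Draw_{j-1}(E,R\sqrt t)$. If $k=k_*$, return $\nabla F(X)+sZ$.
\item Otherwise, take formula (b) at variance $t$, centered at $E$, with
$\sigma=\sigma_k$ and $s_0:=s(1-\sum_iw_i^2)^{1/2}$. Draw $H$, and substitute
$\sqrt t\,G=(X-E)/R$. Each argument becomes the expression
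\begin{equation}\label{eq:subst}
 (1-\ell_i/R)\,E+(\ell_i/R)\,X+\sqrt t\,\ell_i'H+\sum_ma_{im}\,g_{t_m}(x_m).
\end{equation}
Return $s_0H+\sum_{i\text{ outer}}w_i\Mean_{j,k+1}(g_{\sigma_k^2t}(x_i))$.
\end{enumerate}

\paragraph{The routines are well defined.}
In step 2, the load bound and \eqref{eq:params} give
$\sum_i|a_i|s_i\le\sigma_k\sqrt t\le R\sqrt t$.

In step 3, the Gauss weights are symmetric and $q$ is even, so $w_i\le1/2$ and
$s/2\le s_0\le s$. Hence $\theta=\lambda\sqrt t/s_0$ satisfies
\[
 t\lambda\le\theta_{j,k}\le\theta\le2\theta_{j,k}\le(\sigma_k/q)^{C_0}.
\]
So Lemma~\ref{lem:formulas} applies, and the formula has gain at most
$\vartheta_j\sigma_k^3$.

For an outer gate $\ell_i=R$, so $E$ drops out of \eqref{eq:subst}, and the load
is at most $\vartheta_j\sigma_k^2\le\vartheta_j\sigma_{k+1}$. Every other new
gate has load at most
\[
 (3\vartheta_j\sigma_k+\vartheta_j\sigma_k^3)/\sigma_k
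 \le4\vartheta_j\le\vartheta_{j-1}\sigma_0.
\]
The old gates inside $E$ keep their loads and move further from the root. Thus
the outer gates are $(j,k+1)$-admissible. By \eqref{eq:params}, their noise
level is again $s$. Each nested call lowers $j$, or keeps $j$ and raises $k$, so
the recursion terminates.

\paragraph{The sampler.}
In this paragraph let $R^2:=3/4$. Suppose $X\sim\nu_{t,x}$, and put
\[
 Y:=R(X-x)/\sqrt t+Z/2,\qquad x':=x+R^2\sqrt t\,(RY+Z'/2).
\]
The vector $RY+Z'/2$ equals $R^2(X-x)/\sqrt t$ plus Gaussian noise of variance
$1-R^4$. So the law of $X$ given $x'$ is $\nu_{(1-R^4)t,x'}$, and therefore
\begin{equation}\label{eq:localize}
 \nu_{t,x}=\E\,\nu_{(1-R^4)t,\,x'}.
\end{equation}
Start from $x^{(0)}:=x$. For $0\le i<2q$, put $t:=(1-R^4)^i$, take formula (a)
at variance $t$ with center $x^{(i)}$ and $\sigma=1/2$, and set
\[
 x^{(i+1)}:=\Draw_p\big(x^{(i)}+R^3\sqrt t\,G-R^4t\,\bar g,\ \tfrac38\sqrt t\big).
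\]
All gates here have load at most $2q\lambda$. By \eqref{eq:params}, they are
$(p,0)$-admissible, and the noise of their calls is small enough for $\Draw_p$.
The output is $x^{(2q)}$.

\paragraph{It is a network.}
All scalars and tree shapes depend only on $q$. By induction, a call with
$j\ge1$ returns a Gaussian term plus a convex combination of gradients. Since
$\sum_iR^4(1-R^4)^i\le1$, the output has the required form.

In every argument and query point, $x$ has coefficient one, because
\eqref{eq:subst} is an affine combination of $E$ and $X$. Define the \emph{mass}
of an argument as $\lambda$ times the sum of the absolute coefficients of its
children and of the gradients in its known part. Initially all masses are at
most $\lambda(1+q)\le\gamma^2$. The routine $\Draw$ does not increase mass.
Substitution \eqref{eq:subst} turns a common bound $\mathsf m\ge\gamma^2$ into
at most $3\mathsf m+2\mathsf m+\gamma^2\le6\mathsf m$. A chain of nested calls
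contains at most $pk_*$ substitutions. By \eqref{eq:params}, all masses are at
most $\gamma$. This is the required bound on the $a_{ij}$.

The Gaussian part $\omega_i$ of a query point is its value when $F=0$ and $x=0$.
In that case every routine is exact, so $G$ in step 3 is standard Gaussian. Each
substitution then adds at most $2\sqrt d$ to the $L^2$ norm of an argument. Thus
$\|\omega_i\|\le(2pk_*+4)\sqrt d\le q\sqrt d$.

Each substitution adds at most $q^{C_0}$ to the fan-in, so all fan-ins are at
most $q^C$. A call $\Mean_{j,0}$ generates at most $2q^{k_*}$ calls with the same
$j$. Each of these makes at most one query and at most $q^C$ calls to
$\Mean_{j-1,0}$. The size is therefore $q^{\cO(pk_*)}=q^{\cO(\sqrt q)}$.

\paragraph{Accuracy.}
For a gate, let $\Lambda^*$ be the maximum of $\Lambda$ over its argument and
those of its descendants. Let $\eps_{j,k}$ be the least number such that every
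call $\Mean_{j,k}$ in the sampler has $W_2$ error at most
$\eps_{j,k}\Lambda^*$, for all values of the known vectors. By
\eqref{eq:localmoments}, $\eps_{0,0}\le1$.

Suppose $\eps_{j-1,0}\le1$. The mass bound shows that in step 2
\begin{equation}\label{eq:drawerror}
 \lambda\,W_2\big(X,\cN(E,R^2t)\big)\le\gamma\,\eps_{j-1,0}\,\Lambda^*.
\end{equation}
If $k=k_*$, then $\sqrt t\le2^{-q}$, and \eqref{eq:localmoments} gives
$\eps_{j,k_*}\le\gamma\eps_{j-1,0}+2^{-q}$. For $k<k_*$, we compare in three
steps.
\begin{itemize}
\item Condition on $(X,H)$, and replace the outer calls by independent exact
samples. By \eqref{eq:growth} and \eqref{eq:drawerror}, their values of
$\Lambda^*$ have $L^2$ norm at most $3\Lambda^*$. This costs
$3\eps_{j,k+1}\Lambda^*$.
\item Replace $X$ by an exact sample of $\cN(E,R^2t)$, independent of $H$. The
arguments \eqref{eq:subst} are $4$-Lipschitz in $X$, so this costs
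$4\gamma\eps_{j-1,0}\Lambda^*$.
\item Now $G$ is standard Gaussian. By Lemma~\ref{lem:formulas}(b), the result
is within $2^{-q}\Lambda^*$ of the Gaussian with mean $g_t(E)$ and variance
$s_0^2+s^2\sum_iw_i^2=s^2$.
\end{itemize}
Hence $\eps_{j,k}\le3\eps_{j,k+1}+4\gamma\eps_{j-1,0}+2^{-q}$. Since
$3^{k_*}\le q^C$, it follows that
\[
 \eps_{j,0}\le\sqrt\gamma\,\eps_{j-1,0}+q^C2^{-q}\le1.
\]
As $\gamma^{p/2}\le e^{-q}$, we conclude that $\eps_{p,0}\le q^C2^{-q}$.

Condition on $x^{(i)}$. By this bound, Lemma~\ref{lem:formulas}(a) and
\eqref{eq:growth}, the law of $x^{(i+1)}$ is within $q^C2^{-q}\Lambda(x^{(i)})$
of that of the exact transition $x'$. In particular,
$\|x^{(i+1)}-x^{(i)}\|\le C\|\Lambda(x^{(i)})\|$, and so
\[
 \|\Lambda(x^{(i)})\|\le(1+C\lambda)^{2q}\Lambda(x)\le2\Lambda(x).
\]
Since $\nu_{t,x}$ is $1$-Lipschitz in $x$, the errors in \eqref{eq:localize} add
over the $2q$ stages. The remaining variance is $(7/16)^{2q}\le4^{-q}$. By
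\eqref{eq:localmoments}, replacing the last conditional law by its center costs
at most $2\cdot2^{-q}\Lambda(x)$. Altogether,
\[
 W_2(x^{(2q)},\nu_{1,x})\le q^C2^{-q}\Lambda(x)\le2^{-q/2}\Lambda(x),
\]
which proves Proposition~\ref{prop:local}. \qed

\end{document}
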